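# Reach-Avoid Synthesis for a Torque-Limited Quadrotor Is NP-Hard to Approximate, but Tractable with Smoother Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether reach-avoid synthesis for a rigid-body quadrotor can be both complete and efficient. The position of the vehicle must avoid axis-aligned boxes, and the required clearance $\delta$ is given in binary. Suppose that thrust and torque are limited, together with equally many of their derivatives. We prove that it is NP-hard to distinguish tasks that can be flown with inputs near hover from tasks that cannot be flown at all, even with any fixed multiple of the available thrust and torque. From rest, the minimum flight time is NP-hard to approximate within $L^{1/2-\gamma}$, where $L$ is the input length and $\gamma>0$ is arbitrary. The cause is a lateral slip produced by varying the thrust during a roll. The answer changes if the thrust is positive and has two more limited derivatives than the torque. We then give an algorithm, polynomial in $L$, the deadline and $1/\varepsilon$, that succeeds whenever a flight with clearance $\delta$ meets the deadline. Its flight takes at most $1+\varepsilon$ times as long as the best such flight, keeps clearance $\delta/2$, and exceeds the limits by at most $\varepsilon$. The lower bound uses exponentially thin passages, and the polynomial in the upper bound has a very large degree.

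## I. INTRODUCTION

Quadrotors are commonly flown through clutter by planning a smooth reference and tracking it with feedback [2], [3]. Serry, Chang and Liu [1] made this procedure formally sound for environments made of boxes. They bound the tracking error, inflate the obstacles accordingly, and search for a Bézier reference that respects velocity and thrust limits. Their search is heuristic and the torque is not constrained, so a basic question remains. Is there an efficient method that succeeds whenever the actual vehicle can perform the task, at least when it has actuation to spare?

Existing results do not settle this question. The box planner of [4] is complete when derivatives are unconstrained. The planner of [5] treats the full dynamics, without a worst-case approximation bound. Robustly complete abstractions [6] and the approximation schemes of kinodynamic planning [7]–[9] use discretizations whose size grows with the inverse of a safety margin. Their cost is therefore exponential in the number of bits of that margin. On the negative side, exact shortest paths, exact minimum-time motion of a point mass, and the existence of curvature-constrained paths are NP-hard [7], [10], [11]. These results concern exact optima or exact bounds. They do not exclude an efficient planner that is given stronger actuators.

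This paper makes three contributions.

1. If the thrust has no more limited derivatives than the torque, as in the usual model, no constant actuation reserve permits complete synthesis in polynomial time, unless $\mathrm P=\mathrm{NP}$. From rest, even a factor $L^{1/2-\gamma}$ in flight time is out of reach (Theorem 1).
2. If the thrust is positive and has exactly two more limited derivatives than the torque, an $\varepsilon$ reserve suffices for complete and nearly time-optimal synthesis with half the prescribed clearance. The running time is polynomial in the input length, the deadline and $1/\varepsilon$. The clearance enters only through its logarithm (Theorem 3).
3. The second result rests on a structural fact about integrator chains of fixed order and dimension, with possibly nonconvex derivative constraints. Their boundary conditions split into polynomially many cells, and within a cell any safe curve can be deformed to meet any other boundary condition at small cost (Proposition 2).

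The reduction encodes numbers by branching routes, in the tradition of [10], and adds them through an area effect of the kind used in nonholonomic steering [12]. The algorithm uses differential flatness [2] and the doubling recursion of [17]. It also needs a finiteness principle that allows changes of the time parameter. Our proof of that principle follows the induction of Fefferman [13] and Fefferman, Israel and Luli [14], with an index close in spirit to [15]. The use of bounded variation along semialgebraic curves is familiar from [16].

Section II fixes notation, and Sections III and IV describe the model and the problem. Section V proves the lower bound. Section VI develops the deformation argument, Section VII gives the algorithm, and Section VIII concludes. Two technical proofs are in the Appendix.

## II. PRELIMINARIES

We write $[a;b]=[a,b]\cap\mathbb Z$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for its closed unit ball. A *box* is a closed axis-aligned hyper-rectangle. The space $W^{j,\infty}$ consists of the functions whose derivatives up to order $j$ are essentially bounded. Conditions on the highest derivative hold almost everywhere. All input numbers are rational and written in binary. The letter $C$ denotes constants that depend only on data declared fixed. Auxiliary letters are local to each section.

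A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree in a bounded number of variables. We use the following standard facts [18], [19].

- **(S1)** Quantifier elimination and semialgebraic choice are uniform in parameters. A fixed first-order construction, applied to sets of bounded complexity, yields sets and choice functions of bounded complexity in polynomial time.
- **(S2)** For a function of bounded complexity on $[0,1]$, deleting a bounded number of points leaves intervals on which it is $C^1$ and monotone.
- **(S3)** In fixed dimension, a cylindrical decomposition adapted to a list of sets of bounded complexity is computable in polynomial time. So are sample points of its cells, to any requested number of bits. Any two points of a cell are joined in that cell by a continuous path of bounded complexity.

## III. QUADROTOR MODEL

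We use the model of [1], [3]:
$$
\dot p=v,\qquad \dot v=-ge_3+m^{-1}fRe_3,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}
$$
Here $R\in\mathsf{SO}(3)$, $\hat\omega a=\omega\times a$, $f$ is the thrust and $\tau$ is the torque. The constants $m,g>0$ and the positive definite inertia matrix $J$ are fixed and rational.

Fix integers $r_f,r\ge0$. A *flight* is a solution of (1) on an interval $[0,T]$ with $R(0)=\mathrm I_3$ and $\omega(0)=0$. Its inputs, extended to negative times by the hover values $f=mg$ and $\tau=0$, must satisfy $f\in W^{r_f,\infty}$ and $\tau\in W^{r,\infty}$. Its *load* is
$$
U(t)=\big(v,\ f,\dots,f^{(r_f)},\ \tau,\dots,\tau^{(r)}\big)(t).
$$

The limits of the vehicle are given by a fixed compact semialgebraic set $\mathcal U$, defined over $\mathbb Q$, whose interior contains the load of hovering. The *excess* of a flight is $\operatorname{ess\,sup}_t\operatorname{dist}(U(t),\mathcal U)$. A flight with zero excess is *admissible*.

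The case $r_f=r=0$ is the usual model and includes bounds on the individual rotor thrusts. The cases $r_f=r\ge1$ include rotors with limited slew rate. We put $k=r+4$.

## IV. PROBLEM FORMULATION

An *instance* consists of an operating box $\mathcal X_{\rm o}$, a finite union $\mathcal X_{\rm u}$ of unsafe boxes, a target box $\mathcal X_{\rm t}$, an initial position $p_0\notin\mathcal X_{\rm t}$, an initial velocity $v_0$, and a number $\delta\in(0,1]$. Its bit length is $L$.

A flight from $(p_0,v_0)$ is *successful* if $p(t)\in\mathcal X_{\rm o}\setminus\mathcal X_{\rm u}$ for all $t$ and $p(T)\in\mathcal X_{\rm t}$. It is *$\delta$-clear* if
$$
\operatorname{dist}\big(p(t),\ \mathcal X_{\rm u}\cup(\mathbb R^3\setminus\mathcal X_{\rm o})\big)\ge\delta\quad(t\in[0,T]),\qquad p(T)+\delta\mathbb B\subseteq\mathcal X_{\rm t}.
$$
We seek an algorithm that finds a successful flight whenever an admissible $\delta$-clear one exists. The algorithm may use enlarged limits.

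**Remark 1.** The formulation in [1] asks for control laws that work on a neighborhood of the initial state. Any such solution contains a successful flight. Conversely, by continuous dependence, the inputs of a $\delta$-clear flight whose load stays in the interior of the limit set work on a neighborhood. We therefore consider single flights.

## V. HARDNESS OF SYNTHESIS

Write $p=(q,z)$ with $q=(x,y)$, and let $b=Re_3$. Where $b_3\ne0$, the slope $\beta=(b_1,b_2)/b_3$ of the thrust axis satisfies
$$
\ddot q=\beta\,(g+\ddot z). \tag{2}
$$

**Lemma 1.** Suppose that $b_3\neq0$ on $[0,t_*]$. Define $P$ by $\ddot P=g\beta$, $P(0)=(q-\beta z)(0)$ and $\dot P(0)=(\dot q-\beta\dot z+\dot\beta z)(0)$. Then
$$
q(t)=P(t)+\beta(t)z(t)-2\int_0^t\dot\beta z\,ds+\int_0^t(t-s)\ddot\beta z\,ds. \tag{3}
$$

*Proof.* Let $E=\dot q-\beta\dot z+\dot\beta z$. By (2), $\dot E=g\beta+\ddot\beta z$. Also $\frac{d}{dt}(q-\beta z)=E-2\dot\beta z$. Integrating these two identities gives (3). ∎

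Thus a vertical excursion during a roll shifts the vehicle sideways by the area of the excursion times twice the roll rate. On a short interval, bounded torque cannot undo this shift. This leads to our first main result.

**Theorem 1.** Let $r_f\le r$. Fix any $\kappa$ exceeding the thrust limit and any rational $\gamma\in(0,1/4)$. Call a flight *relaxed* if
$$
|f|\le\kappa,\qquad \|\tau^{(j)}\|\le 2^{L^\gamma}\quad(j\in[0;r]),
$$
with no restriction on velocity. There are constants $V,T_0>0$ such that it is NP-hard to distinguish instances having an admissible $\delta$-clear flight of duration at most $T_0$ from:

(a) instances having no relaxed successful flight, when $v_0=Ve_2$;

(b) instances in which every relaxed successful flight lasts longer than $L^{1/2-\gamma}$, when $v_0=0$.

*Proof.* We reduce from PARTITION [20]. Given positive integers $a_1,\dots,a_n$, it asks for signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_ia_i=0$. Let $S=\sum_ia_i$, and let $L_0$ be the length of this input, which we may assume large.

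*Step 1: the environment.* For large integer constants $C_0,C_1$, put
$$
N=L_0^{C_1},\qquad \bar\tau=2^{\lceil N^{3\gamma/2}\rceil},\qquad W=NS\bar\tau,\qquad\rho=W^{-C_0},
$$
$$
\ell=\rho^k,\qquad\lambda=\rho\ell,\qquad H=\ell^{k-1}/\rho,\qquad w=\ell^k,\qquad c=N^{2-k},\qquad\delta=w/2.
$$
These scales satisfy
$$
H/\lambda^{k-2}=\rho,\qquad H\lambda=w,\qquad H\ell^2\le w,\qquad H\ell=w/\rho. \tag{4}
$$

Let $\mathcal X_{\rm o}=[-1,1]\times[-2,3]\times[-1,1]$, and let $\mathcal X_{\rm t}$ be its part with $y\ge2$. Take $p_0=0$ in case (a) and $p_0=-e_2$ in case (b).

A copy of the following gadget starts at each plane $y=j/N$, $j\in[1;N]$. We measure $y$ from that plane. The gadget begins with an entrance of length $(k-1)\ell$. This is followed by $n+1$ chambers of length $\lambda$, alternating with $n$ lanes of length $\ell$. Let $y_*$ be the total length. The position must satisfy:

- $|z|<w$ in the entrance and at $y=y_*$;
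- $|z|<2SH$ in the chambers;
- $\big||z|-a_iH\big|<w$ in the $i$th lane;
- $|x-cy^3|<w$ at $y=0,\ell,\dots,(k-1)\ell$ and at $y=y_*$.

Each requirement on a section or a plane is enforced by at most three unsafe boxes. Hence $L=O(nN\log W)\le N^{1+7\gamma/4}$ if $C_1$ is large. It follows that
$$
2^{L^\gamma}\le\bar\tau,\qquad L^{1/2-\gamma}\le N^{1/2-\gamma/8}. \tag{5}
$$

*Step 2: a partition gives a flight.* Smooth functions $q,z,\beta$ that satisfy (2) determine a solution of (1). Take for $R$ the rotation about a horizontal axis that carries $e_3$ to the direction of $(\beta,1)$, and set $f=m(g+\ddot z)\sqrt{1+\|\beta\|^2}$. The load is close to that of hovering if $v$, $\beta,\dots,\beta^{(k-2)}$ and $\ddot z,\dots,z^{(k-2)}$ are small.

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$, with $\varphi(s)=s^3$ for $|s|\le1/4$. Put
$$
X(y)=N^{-k-1}\sum_{j=1}^N\varphi(Ny-j).
$$
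Its derivatives up to order $k$ are $O(1/N)$. In each gadget it equals $cy^3$ in the local coordinate. Let $\dot y=V$ and $\beta=(V^2X''(y)/g,\,0)$. Outside the gadgets, take $x=X(y)$ and $z=0$.

Within a gadget, take $z=0$ in the entrance and $z=\sigma_ia_iH$ in the $i$th lane, and return to $z=0$ at the exit. In each chamber, change level by a rescaled copy of one smooth monotone step, chosen centrally symmetric and constant on its first and last quarters. Then
$$
\int_0^{y_*}z\,dy=(\ell+\lambda)H\sum_i\sigma_ia_i=0.
$$
The rate $\dot\beta_1$ is constant in the gadget, so $x=X(y)+\beta_1z-2\dot\beta_1\int z\,dt$ satisfies (2), where the integral starts at the entrance. This function equals $X(y)$ in the entrance and near the exit. The resulting flight is therefore smooth, and it is $\delta$-clear if stopped at $y=5/2$.

By (4), the derivatives of $z$ up to order $k-2$ are $O(S\rho)$. The flight is thus admissible when $V$ is a small constant and $L_0$ is large.

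In case (b), precede it by $y=Y(Vt)$, $x=z=0$, $\beta=(0,\ddot y/g)$. Here $Y$ is a fixed smooth nondecreasing function with $Y(s)=-1$ for $s\le0$ and $Y(s)=s-2$ for $s\ge2$. This part is also admissible for small $V$. In both cases the duration is at most $T_0=5/V$.

*Step 3: a fast passage gives a partition.* Suppose that a relaxed successful flight enters a gadget, at some time not exceeding $N$, with $\dot y=u\ge1/N$. Measure time from that moment. We write $O_*$ for bounds that hold up to a factor $W^C$, with $C$ independent of $C_0$. For large $C_0$, a quantity of order $O_*(\rho)$ is smaller than any prescribed power of $1/W$.

Since $\frac d{dt}\|J\omega\|\le\bar\tau$, equation (1) shows that $v$ and the derivatives of $b$ up to order $k-2$ are $O_*(1)$. The acceleration is bounded. Hence the flight reaches the exit at a time $t_*=O_*(\ell)$, with $\ell=O_*(t_*)$, and $\dot y=u+O_*(\ell)$ on $[0,t_*]$. On this interval $z=O_*(H)$, and therefore $\dot z=O_*(\ell)$.

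The second difference $z(0)-2z(t_*/2)+z(t_*)$ shows that a weighted average of $\ddot z$ is $O_*(H/\ell^2)=O_*(\rho)$. So $fb_3\ge mg/2$ somewhere, and consequently $|b_3|\ge mg/(4\kappa)$ throughout. Thus $\beta,\dots,\beta^{(k-2)}$ are $O_*(1)$. Lemma 1 and (4) give
$$
q(t)=P(t)+\beta(t)z(t)-2\dot\beta(0)\int_0^tz\,ds+O_*(w). \tag{6}
$$

The derivatives of $P$ up to order $k$ are $O_*(1)$, and $\dot P_2=u+O_*(\ell)$. Hence $P_1=G(P_2)$, where $G$ is defined on an interval of length $O_*(\ell)$ and has derivatives $O_*(1)$ up to order $k$.

Let $D(s)=G(s)-cs^3$. Applying (6) at the $k$ entrance slits shows that $D=O_*(\ell^k)$ at $k$ points at least $\ell/2$ apart. Lagrange interpolation and Rolle's theorem then give
$$
D^{(j)}=O_*(\ell^{k-j}),\qquad j\in[0;k], \tag{7}
$$
on the whole interval. In particular $G'$ and $G''$ are $O_*(\ell)$, and $G'''=6c+O_*(\ell)$. By the chain rule,
$$
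g\dot\beta_1(0)=\dddot P_1(0)=6cu^3+O_*(\ell).
$$
Since $cu^3\ge N^{-k-1}$, we obtain $1/|\dot\beta_1(0)|=O_*(1)$. The entrance has forced the vehicle to roll.

Let $I=\int_0^{t_*}z\,dt$, so that $I=O_*(H\ell)$. At the exit, (6) reads
$$
P(t_*)=(cy_*^3,\,y_*)+2\dot\beta(0)I+O_*(w).
$$
Therefore $D(P_2(t_*))=2\dot\beta_1(0)I+O_*(w)$, and (7) yields $I=O_*(w)$. It follows that
$$
\int_0^{y_*}z\,dy=uI+O_*(H\ell^2)=O_*(w).
$$

On the other hand, $z$ has a constant sign $\sigma_i$ in the $i$th lane, and the chambers contribute $O_*(H\lambda)=O_*(w)$. The same integral thus equals $H\ell\sum_i\sigma_ia_i+O_*(w)$. By (4), the integer $\sum_i\sigma_ia_i$ is $O_*(\rho)$, so it is zero.

*Step 4: instances without a partition.* In case (a), a flight with $|f|\le\kappa$ has only the distance $1/N$ in which to brake. For large $N$ it enters the first gadget by time $2/(NV)$ with $\dot y\ge V/2$. By Step 3, no relaxed flight is successful.

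In case (b), consider a relaxed successful flight of duration at most $N$. By Step 3, it first reaches each plane $y=j/N$ with $\dot y<1/N$. The time $\Delta$ until it reaches the next plane satisfies
$$
\frac1N\le\frac\Delta N+\frac{\kappa\Delta^2}{2m},
$$
so $\Delta\ge N^{-1/2}/C$. Every relaxed successful flight therefore lasts at least $\sqrt N/C$, and (5) completes the proof. ∎

**Remark 2.** Without a torque limit, every instance above can be flown in time $T_0$: keep $x=X(y)$ and choose arbitrary signs. Conversely, suppose that $r_f=r+2$. An admissible flight of duration at most $N$ then has $z^{(k)}=O_*(1)$. In a fast passage, the entrance forces $z=O_*(w)$ throughout the gadget, which misses the first lane. Such flights need time at least $\sqrt N/C$ even when a partition exists. The smoothness assumed in Theorem 3 can therefore cost an unbounded factor in flight time.

## VI. DEFORMATION OF SAFE CURVES

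In this section, $d\ge1$ and $k\ge2$ are arbitrary fixed integers. Primes denote time derivatives, and dotted letters denote increments.

Let $O$ be the union of nonempty closed sets $O_1,\dots,O_n\subseteq\mathbb R^d$ of bounded complexity. Let $\mathcal A$ be a nonempty compact set of bounded complexity in the unit ball of $\mathbb R^{d(k+1)}$. Let $h,\delta\in(0,1]$. *Polynomial time* means polynomial in the bit length of the data and in the inverse of the stated tolerance.

A curve $x\in W^{k,\infty}([0,h],\mathbb R^d)$ has state $s=(x,\dots,x^{(k-1)})$ and control $u=x^{(k)}$, so that $s'=As+Bu$. Its *violation* is $\operatorname{ess\,sup}_t\operatorname{dist}((s,u),\mathcal A)$. Its *clearance* is $\min_t\operatorname{dist}(x(t),O)$. We have $s(h)=F(s(0),h,w)$, where
$$
F(s,h,w)=e^{hA}s+\operatorname{diag}(h^k\mathrm I_d,\dots,h\mathrm I_d)\,w,\qquad w=\int_0^1e^{(1-\theta)A}Bu(h\theta)\,d\theta.
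$$

The *end data* $z=(s(0),w)$ are thus equivalent to the two end states. Let $\mathcal R_h(a,c)$ be the set of end data of curves with violation at most $a$ and clearance at least $c$. If $a\le1$, these curves satisfy $\|x^{(j)}\|\le2$ for $j\le k$, and $\mathcal R_h(a,c)\subseteq\mathcal Z:=[-2,2]^{2dk}$.

Using the controllability Gramian, fix a rational polynomial matrix $Q$ with $\int_0^1e^{(1-\theta)A}BQ(\theta)\,d\theta=\mathrm I_{dk}$.

**Lemma 2.** If $z\in\mathcal R_h(a,c)$, then $z+\dot z\in\mathcal R_h(a+C\|\dot z\|,\ c-C\|\dot z\|)$.

*Proof.* For $\dot z=(\dot s,\dot w)$, add the polynomial curve with initial state $\dot s$ and control $Q(t/h)\dot w$. ∎

Lemma 2 alone would lead to a grid of mesh $\delta$. To do better, we let a curve slide along the obstacles and shift its control in time.

### A. A finiteness principle

Let $u\colon[0,h]\to\mathbb R^d$ be measurable with $\|u\|\le2$. A *variation* is a Lipschitz function
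$$
Y=(\xi,\xi',\dots,\xi^{(k-2)},\zeta,\eta)\colon[0,h]\to\mathbb R^{dk+1}\quad\text{with}\quad\xi^{(k-1)}=\zeta-\eta u,
$$
where $\eta$ is scalar. Its *size* is $[Y]=\max(\|\zeta'\|_\infty,\|\eta'\|_\infty)$.

Fix boundary values $Y^-$ and $Y^+$. For $\mathcal S\subseteq[0,h]\times\mathbb R^d$, call $Y$ *$(\mathcal S,M)$-feasible* if
$$
Y(0)=Y^-,\quad Y(h)=Y^+,\quad[Y]\le M,\quad|\nu\cdot\xi(t)|\le M\delta\ \text{ for all }(t,\nu)\in\mathcal S.
$$

**Proposition 1** (proved in the Appendix). There are $K$ and $C$, depending only on $d$ and $k$, with the following property. Let $\mathcal C\subseteq[0,h]\times\mathbb R^d$. If an $(\mathcal S,M)$-feasible variation exists for every $\mathcal S\subseteq\mathcal C$ with at most $K$ elements, then a $(\mathcal C,CM)$-feasible variation exists.

### B. A partition of the end data

Let $h_0=h/\lceil4h/\delta\rceil$, so that $h_0\le\delta/4$ and $h/h_0\le5/\delta$. A unit vector $\nu$ is a *normal* to $O_j$ at $o$ if $o$ is a nearest point of $O_j$ to $o+\rho\nu$ for some $\rho>0$. Let $\pi s$ denote the position part of a state.

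A *sketch* $\mathfrak s$ over $z=(s,w)\in\mathcal Z$ consists of two kinds of data.

1. For some $q\le K$, it has durations $\Delta_0,\dots,\Delta_q\ge h_0$ with sum $h$, and vectors $w_0,\dots,w_q\in[-2,2]^{dk}$. The states $s_0=s$ and $s_{i+1}=F(s_i,\Delta_i,w_i)$ must satisfy $s_{q+1}=F(s,h,w)$.
2. It has at most $K$ *marks* $(i,j,o,\nu)$. Here $\nu$ is a normal to $O_j$ at $o$, and $\|\pi s_i-o\|\le2\delta$.

The *type* of a sketch is $q$ together with its list of index pairs $(i,j)$. There are $O(n^K)$ types.

For an increment $\dot z$, consider all $(\dot\Delta_i,\dot w_i,\dot s_i)$ that solve the linearization of the equations in item 1, with $h$ fixed. Define
$$
\|\dot z\|_{\mathfrak s}=\min\ \max\Big\{\|\dot z\|,\ \max_i\frac{|\dot\Delta_i|}{\Delta_i},\ \max_i\|\dot w_i\|,\ \max_{\rm marks}\frac{|\nu\cdot\pi\dot s_i|}{\delta}\Big\}, \tag{8}
$$
where the minimum runs over these solutions. Put $\|\dot z\|_z=\sup_{\mathfrak s}\|\dot z\|_{\mathfrak s}$, over all sketches over $z$.

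The linearized equations can always be solved with all $\dot\Delta_i=0$ and only $\dot w_q$ nonzero. Hence these are norms, and $\|\dot z\|\le\|\dot z\|_z\le C'\|\dot z\|$. Here and below, $C'$ may depend on $h$ and $\delta$.

**Lemma 3.** For a tolerance $\beta\in(0,1)$, one can compute in polynomial time a partition of $\mathcal Z$ into semialgebraic cells with the following property. Any two points of a cell are joined in it by an absolutely continuous path with
$$
\int_0^1\|dz/d\theta\|_{z(\theta)}\,d\theta\le\beta.
$$

*Proof.* Fix a type and a point $z$ that has sketches of this type. The union of the dual unit balls of their norms is bounded and contains $\mathbb B$. Choose $2dk$ vectors in this union whose determinant is at least half the supremum, and let $\mathfrak s_1(z),\dots,\mathfrak s_{2dk}(z)$ be sketches from which they come. By Cramer's rule, every vector in the union is a combination of the chosen ones with coefficients in $[-2,2]$. So every sketch of this type satisfies
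$$
\|\cdot\|_{\mathfrak s}\le2\sum_l\|\cdot\|_{\mathfrak s_l(z)}. \tag{9}
$$
By (S1), the functions $\mathfrak s_l$ can be chosen with bounded complexity.

The *features* of a sketch are the numbers $\log\Delta_i$ and the coordinates of $z$, of the $w_i$, and of $(\pi s_i-o)/\delta$ for each mark. Each feature ranges over an interval of length $O(\log(2/\delta))$. Divide these ranges into pieces of length at most $\beta'$, using rational thresholds. For the durations, use the thresholds $\Delta_i=h2^{-j}(1+l\beta')$.

Apply (S3) to $\mathcal Z$, the domains of all the functions $\mathfrak s_l$, and all their threshold sets, over all types. On each resulting cell, every feature that is defined varies by at most $\beta'$.

Join two points of a cell by a path of bounded complexity. By (S2), the path is absolutely continuous, and each $\mathfrak s_l(z(\theta))$ is $C^1$, with monotone features, on each of a bounded number of intervals. There its derivative solves the linearized equations.

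For each mark, $\nu\cdot do/d\theta=0$. Indeed, the curve $o(\cdot)$ stays in $O_j$, and its distance from the fixed point $o(\theta)+\rho\nu(\theta)$ is minimal at $\theta$. Consequently
$$
\frac1\delta\,\nu\cdot\frac{d(\pi s_i)}{d\theta}=\nu\cdot\frac{d}{d\theta}\,\frac{\pi s_i-o}{\delta}.
$$
Thus $\|dz/d\theta\|_{\mathfrak s_l}$ is at most the sum of the absolute derivatives of the features, and its integral is at most $C\beta'$. Summing (9) over the types bounds the required integral by $Cn^K\beta'$. Take $\beta'=\beta/(Cn^K)$. ∎

### C. Moving within a cell

**Lemma 4.** Let $a\le1$, $c\in[\delta/2,\delta]$, $z\in\mathcal R_h(a,c)$ and $\|\dot z\|\le1/C'$. Then
$$
z+\dot z\in\mathcal R_h(a+e,\ c-\delta e),\qquad e=C\|\dot z\|_z+C'\|\dot z\|^2.
$$

*Proof.* Let $x$ realize $z$, with state $s(t)$ and control $u$. Put $\dot z=(\dot s,\dot w)$ and $G=\|\dot z\|_z$. For a bounded function $\mu$ and a Lipschitz function $\eta$ with $\eta(0)=\eta(h)=0$, consider
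$$
X'=(1+\eta')\big(AX+B(u+\mu)\big),\qquad X(0)=s(0)+\dot s, \tag{10}
$$
and its linearization
$$
y'=Ay+B\mu+\eta's',\qquad y(0)=\dot s. \tag{11}
$$
Write $y=(y_0,\dots,y_{k-1})$, and set $\xi=y_0-\eta x'$ and $\zeta=y_{k-1}$. Then $\xi^{(j)}=y_j-\eta x^{(j+1)}$ for $j\le k-1$, and $\zeta'=\mu+\eta'u$. Solutions of (11) therefore correspond to variations, and $\max(\|\mu\|_\infty,\|\eta'\|_\infty)$ is within a factor $3$ of $[Y]$. We take the boundary values
$$
Y^-=(\dot s,0),\qquad Y^+=(F(\dot s,h,\dot w),0).
$$

Let $\mathcal C$ consist of the pairs $(t,\nu)$ such that:

- $t$ is a multiple of $h_0$;
- $\nu$ is a normal to some $O_j$ at a point within $2\delta$ of $x(t)$;
- either $t\in\{0,h\}$ or $|\nu\cdot x'(t)|\le\delta$.

Take at most $K$ such pairs. Cutting $x$ at their times $t_i$ gives a sketch over $z$, with one mark for each pair. Choose a minimizer in (8), and on $[t_i,t_{i+1}]$ put
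$$
\eta'=\dot\Delta_i/\Delta_i,\qquad\mu(t)=Q\big((t-t_i)/\Delta_i\big)\dot w_i.
$$
If $(\dot s,\mu,\eta)$ is multiplied by $\theta$, the solution of (10) satisfies
$$
X(t_{i+1})=F\big(X(t_i),\ \Delta_i+\theta\dot\Delta_i,\ w_i+\theta\dot w_i\big).
$$
Differentiating at $\theta=0$ gives $y(t_i)=\dot s_i$. At each chosen pair,
$$
|\nu\cdot\xi|\le|\nu\cdot y_0|+|\eta|\,|\nu\cdot x'|\le2\delta G.
$$
Proposition 1 now provides a $(\mathcal C,CG)$-feasible variation.

Use its $\mu$ and $\eta$ in (10). Grönwall's inequality gives $X=s+y+O(G^2)$, with $y=O(G)$. For small $G$, the map $t\mapsto t+\eta(t)$ is a bi-Lipschitz bijection of $[0,h]$. The curve defined by $\tilde x(t+\eta(t))=X_0(t)$ has state $X$ and control $u+\mu$ at corresponding times. Its violation is at most $a+CG$, and its end data are within $C'G^2$ of $z+\dot z$.

It remains to bound its clearance $\tilde c$. For small $G$ we have $\tilde c\ge\delta/4$, and we may assume $\tilde c<c$. Let the clearance be attained by $X_0(t)$ and $o\in O_j$. Then $\nu=(X_0(t)-o)/\tilde c$ is a normal at $o$. If $0<t<h$, minimality gives $\nu\cdot X_1(t)=0$, so $|\nu\cdot x'(t)|\le CG\le\delta/4$. Otherwise $\eta(t)=0$.

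Let $\bar t$ be a nearest multiple of $h_0$. Since $|t-\bar t|\le\delta/8$ and $\|x'\|,\|x''\|\le2$, we have $(\bar t,\nu)\in\mathcal C$. Hence
$$
|\nu\cdot y_0(t)|\le|\nu\cdot\xi(\bar t)|+\tfrac\delta8\|\xi'\|_\infty+|\eta(t)|\,|\nu\cdot x'(t)|\le C\delta G.
$$
It follows that
$$
c\le\|x(t)-o\|\le\|\tilde c\nu-y_0(t)\|+CG^2\le\tilde c+C\delta G+C'G^2.
$$
Finally, Lemma 2 corrects the end data at a further cost of $C'G^2$. ∎

**Proposition 2.** For a tolerance $\beta\in(0,1/4]$, one can compute in polynomial time a partition of $\mathcal Z$ into semialgebraic cells with the following property. For all $a\in[0,1/2]$ and $c\in[3\delta/4,\delta]$, every cell that meets $\mathcal R_h(a,c)$ is contained in $\mathcal R_h(a+\beta,c-\beta\delta)$.

*Proof.* Let
$$
\psi(z)=\min\big\{\tfrac14,\ \inf\{e\ge0: z\in\mathcal R_h(a+e,c-\delta e)\}\big\}.
$$
By Lemma 2, $\psi$ is Lipschitz. By Lemma 4,
$$
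\psi(z+\dot z)\le\psi(z)+C\|\dot z\|_z+C'\|\dot z\|^2
$$
for small $\dot z$; this is trivial where $\psi(z)=1/4$. Along an absolutely continuous path, therefore, $d\psi/d\theta\le C\|dz/d\theta\|_{z(\theta)}$ almost everywhere. Apply Lemma 3 with tolerance $\beta/(2C)$. If $\psi$ vanishes at one point of a cell, it is at most $\beta/2$ on the whole cell. ∎

## VII. TRAJECTORY GENERATION

### A. Integrator chains

On very short intervals the obstacles play no role beyond the initial position.

**Lemma 5** (proved in the Appendix). Let $a\in[0,1/2]$, $c\in[3\delta/4,\delta]$, $\beta\in(0,1/4]$ and $h\le\beta\delta/C$. One can compute in polynomial time a semialgebraic set $\mathcal M$ with
$$
\mathcal R_h(a,c)\subseteq\mathcal M\subseteq\mathcal R_h(a+\beta,c-\beta\delta). \tag{12}
$$
For each rational point of $\mathcal M$, one can also compute in polynomial time a piecewise polynomial curve that witnesses the second inclusion.

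A piecewise polynomial curve is *computed locally* if the piece containing any given rational time is computed in the stated running time. The total number of pieces may be exponential in the input length.

**Theorem 2.** In the setting of Section VI, let $\varepsilon\in(0,1/16]$. The following can be done in polynomial time.

(a) Compute a semialgebraic set $\mathcal M$ with $\mathcal R_h(\varepsilon,\delta)\subseteq\mathcal M\subseteq\mathcal R_h(2\varepsilon,(1-\varepsilon)\delta)$.

(b) Given a rational $z\in\mathcal R_h(\varepsilon,\delta)$, compute locally a curve with end data $z$, violation at most $2\varepsilon$, and clearance at least $(1-\varepsilon)\delta$.

*Proof.* We first obtain (12) for every $h\le1$, when $a\le1/4$, $c\in[7\delta/8,\delta]$ and $\beta\le1/8$. Choose $j_*=O(\log(1/(\beta\delta)))$ so that Lemma 5 applies to the duration $2^{-j_*}h$ with tolerance $\beta'=\beta/(j_*+1)$. Let $\mathcal M_{j_*}$ be the resulting set.

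For $j=j_*-1,\dots,0$, compute the partition of Proposition 2 for the duration $2^{-j}h$ and tolerance $\beta'$. Keep a cell if it contains end data that admit a middle state for which both halves belong to $\mathcal M_{j+1}$. This test has a fixed number of variables, so it takes polynomial time by (S3). Let $\mathcal M_j$ be the union of the kept cells. It is described by the partition at level $j$ alone, so descriptions do not grow from level to level.

Splitting curves at their middle time shows inductively that $\mathcal R_{2^{-j}h}(a,c)\subseteq\mathcal M_j$. Concatenation preserves bounds on violation and clearance. Proposition 2 therefore gives
$$
\mathcal M_j\subseteq\mathcal R_{2^{-j}h}\big(a+(j_*-j+1)\beta',\ c-(j_*-j+1)\beta'\delta\big).
$$
Thus $\mathcal M_0$ satisfies (12), which proves (a).

For (b), choose $j_*$ in the same way for the tolerance $\beta=\varepsilon/(2j_*+1)$. Put $a_j=\varepsilon+2j\beta$ and $c_j=(1-2j\beta)\delta$. Suppose that an interval of level $j$ has rational end data in $\mathcal R_{2^{-j}h}(a_j,c_j)$. Use (12) at half this duration, with parameters $(a_j,c_j)$, to find a middle state whose two halves lie in $\mathcal M$.

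Round that state to a fixed dyadic grid with polynomially many bits. By Lemma 2, both halves then lie in $\mathcal R_{2^{-j-1}h}(a_{j+1},c_{j+1})$. At level $j_*$, Lemma 5 supplies the curve. All choices are deterministic, so they define one curve. Evaluating it requires following one branch of depth $j_*$. ∎

### B. The rigid-body quadrotor

We can now prove our second main result.

**Theorem 3.** Let $r_f=r+2$, and suppose that $f>0$ on $\mathcal U$. Given an instance, an integer deadline $\bar T\ge1$ and $\varepsilon\in(0,1)$, an algorithm running in time polynomial in $L$, $\bar T$ and $1/\varepsilon$ does one of the following.

(a) It correctly reports that no admissible $\delta$-clear flight of duration at most $\bar T$ exists.

(b) It returns a $(\delta/2)$-clear flight with excess at most $\varepsilon$. The duration is at most $\bar T$, and at most $1+\varepsilon$ times that of every admissible $\delta$-clear flight.

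The state and inputs of the returned flight are explicit algebraic functions of a locally computed piecewise polynomial curve and its derivatives.

*Proof.* Translate $p_0$ to the origin. To a flight, associate the curve $x=(p,\chi)$ in $\mathbb R^6$, where $\chi''=Re_1$ and $\chi(0)=\chi'(0)=0$. Since $r_f=r+2$, this curve belongs to $W^{k,\infty}$. By (1), its jet $(x,\dots,x^{(k)})$ is a fixed polynomial function of $(p,\chi,\chi',R,\omega,U)$.

Let $\mathcal A$ be the image under this function of the set given by
$$
R\in\mathsf{SO}(3),\qquad U\in\mathcal U,\qquad\|p\|,\|\chi\|,\|\chi'\|,\|\omega\|\le C\bar T^2.
$$
It is compact and has bounded complexity. It contains the jets of all admissible flights of duration at most $\bar T$.

Conversely, consider a curve in $W^{k,\infty}$ whose jets are close to $\mathcal A$. Put $f=m\|p''+ge_3\|$. Let $Re_3$ be the direction of $p''+ge_3$, and let $Re_1$ be the normalized component of $\chi''$ orthogonal to it. Then (1) determines $\omega$ and $\tau$. If the initial state of the curve is that of $(v_0t,\ t^2e_1/2)$, this is a flight from $(p_0,v_0)$.

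Its load is a smooth function of the jet, and on $\mathcal A$ this function returns the parameter $U$. All denominators stay away from zero, because $\mathcal U$ is compact and $f>0$ on it. A sufficiently small violation $a$ therefore gives an excess of at most $C\bar T^Ca$.

Rescale time by $\bar T$ and length by a factor $C\bar T^C$, so that the deadline is $1$ and $\mathcal A\subseteq\mathbb B$. We keep the symbol $\delta$ for the rescaled clearance. The obstacles are the products with $\mathbb R^3$ of the unsafe boxes and of the six closed half-spaces outside $\mathcal X_{\rm o}$. Let $\beta=\varepsilon/(C\bar T^C)$, with $C$ large.

The speed is now at most $1$, and $p_0\notin\mathcal X_{\rm t}$. So an admissible $\delta$-clear flight that meets the deadline has a duration $T\in[\delta,1]$. Write $T=\lambda h$, where $\lambda\in[1-\beta,1]$ and $h$ belongs to the list of powers $(1-\beta)^i\in[\delta,1]$. This list has polynomial length. The curve $t\mapsto x(\lambda t)$ has duration $h$, violation at most $k\beta$, and clearance at least $\delta$. Its initial state $s_0(\lambda)$ is a known polynomial in $\lambda$.

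For each listed $h$, in increasing order, compute the set $\mathcal M$ of Theorem 2(a) with tolerance $k\beta$. Using (S3), test whether it contains end data with initial state $s_0(\lambda)$ for some $\lambda\in[1-\beta,1]$, and with a final position whose $\delta$-ball lies in $\mathcal X_{\rm t}$. If every test fails, conclusion (a) holds.

Otherwise take the first success. Round $\lambda$ within its interval, and round the final state, to nearby rationals. By Lemma 2, the new end data lie in $\mathcal R_h(3k\beta,3\delta/4)$, and the $(\delta/2)$-ball around the final position still lies in $\mathcal X_{\rm t}$. Theorem 2(b) gives a curve $\tilde x$ with these end data, violation at most $6k\beta$, and clearance at least $\delta/2$.

The curve $\tilde x(t/\lambda)$ has initial state $s_0(1)$ and violation at most $C\beta$. It therefore defines a $(\delta/2)$-clear flight with excess at most $\varepsilon$. Its duration is $\lambda h\le h\le1$. Since $h$ was the first success, $h\le T/(1-\beta)\le(1+\varepsilon)T$ for the duration $T$ of every admissible $\delta$-clear flight. ∎

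## VIII. CONCLUSION

The complexity of reach-avoid synthesis for a rigid-body quadrotor depends on the smoothness of the thrust relative to the torque. With equally many limited derivatives, the vehicle can accumulate a lateral slip that its torque cannot correct. Complete synthesis is then NP-hard with any constant actuation reserve. With positive thrust and two more limited thrust derivatives, an arbitrarily small reserve permits complete, nearly time-optimal synthesis, at a cost polynomial in the deadline and in the number of bits of the clearance.

Both statements concern the worst case. The lower bound says nothing about instances in which $1/\delta$ is polynomially bounded. The degree of the upper bound grows with the finiteness number $K$ and is far too large for implementation. The cases $r_f=r+1$ and $r_f>r+2$ remain open.

## APPENDIX

### Proof of Proposition 1

By the Arzelà–Ascoli theorem, feasible variations form compact sets. We may therefore assume that $\mathcal C$ is finite. In this proof, $N=dk+1$, and $r,\rho$ denote positive scales.

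Give the coordinates of $\xi^{(j)}$ the weight $k-j$, and give those of $\zeta$ and $\eta$ the weight $1$. Denote the weights by $w_\alpha$, and put
$$
\mathcal B(r)=\{Z\in\mathbb R^N:|Z_\alpha|\le r^{w_\alpha}\text{ for all }\alpha\}.
$$
For $\rho\le r$ we have $\mathcal B(\rho)\subseteq(\rho/r)\mathcal B(r)$ and $\mathcal B(r)\subseteq(r/\rho)^k\mathcal B(\rho)$.

Let $\Phi(t',t)$ be the transition matrix of the variations with constant $\zeta$ and $\eta$. Repeated integration gives a constant $A_0\ge1$ such that, for $|t-t'|\le r$ and every variation $Y$,
$$
\Phi(t',t)\mathcal B(r)\subseteq A_0\mathcal B(r),\qquad Y(t')-\Phi(t',t)Y(t)\in A_0[Y]\,\mathcal B(r). \tag{13}
$$

*Step 1: an index.* Let $\sigma\subseteq\mathbb R^N$ be compact, convex and symmetric. For $E\subseteq[1;N]$, let $w(E)=\sum_{\alpha\in E}w_\alpha$, and let $\mathbb R^E$ be the corresponding coordinate subspace. Let $D_E(\sigma)$ be the largest absolute determinant formed from the basis vectors $e_\alpha$, $\alpha\in E$, and $N-|E|$ vectors of $\sigma$. Put
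$$
D(\sigma,r)=\max_E\,r^{w(E)}D_E(\sigma)>0.
$$
Choose a maximizer $E(\sigma,r)$ of least weight, and call that weight $\operatorname{ind}(\sigma,r)$. For $\rho<r$, the definitions give
$$
(r/\rho)^{\operatorname{ind}(\sigma,\rho)}\le\frac{D(\sigma,r)}{D(\sigma,\rho)}\le(r/\rho)^{\operatorname{ind}(\sigma,r)}. \tag{14}
$$
In particular, the index is nondecreasing in the scale.

The number $D(\sigma,r)$ is the largest determinant of $N$ vectors from $\sigma\cup\{r^{w_\alpha}e_\alpha\}_\alpha$. By Cramer's rule, every vector in this set is a combination of the maximizing vectors with coefficients in $[-1,1]$. Hence, with $E=E(\sigma,r)$,
$$
\mathcal B(r)\subseteq N^2\big(\sigma+(\mathbb R^E\cap\mathcal B(r))\big). \tag{15}
$$
For the same reason, $D(\sigma,r)$ is comparable to the volume of $\sigma+\mathcal B(r)$. By the usual volume bounds for coverings, the ratio in (14) is then comparable to the least number of translates of $\sigma+\mathcal B(\rho)$ that cover $\mathcal B(r)$. The constants depend only on $N$.

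We claim that a sufficiently large constant $\Lambda$ has two properties, for all sets $\sigma,\sigma'$ of this kind.

**(I1)** If $|t-t'|\le r/\Lambda$ and $\Phi(t',t)\sigma\subseteq\sigma'+A_0\mathcal B(r/\Lambda)$, then $\operatorname{ind}(\sigma',r/\Lambda)\le\operatorname{ind}(\sigma,r)$.

**(I2)** If $\sigma\subseteq\sigma'$, $\rho\le r$ and $\sigma'\cap\mathbb R^{E(\sigma,r)}\not\subseteq\mathcal B(\rho)$, then $\operatorname{ind}(\sigma',\rho/\Lambda^2)<\operatorname{ind}(\sigma,r)$.

For (I1), put $\rho=r/\Lambda$. By (13),
$$
\mathcal B(r)\subseteq A_0\Phi\mathcal B(r),\qquad\Phi(\sigma+\mathcal B(\rho))\subseteq2A_0(\sigma'+\mathcal B(\rho)).
$$
So the covering number for $\sigma'$ is at most $C$ times that for $\sigma$. By (14), $\Lambda^{\operatorname{ind}(\sigma',\rho)}\le C\Lambda^{\operatorname{ind}(\sigma,r)}$. The indices are integers, so $\Lambda>C$ suffices.

For (I2), write $E=E(\sigma,r)$. Choose $e\in\sigma'\cap\mathbb R^E$ on the boundary of $\mathcal B(\rho)$, and a coordinate $\alpha\in E$ in which $e$ has modulus $\rho^{w_\alpha}$. Let $\sigma''=\operatorname{conv}(\sigma\cup\{\pm e\})$. Then
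$$
D(\sigma'',r)\le CD(\sigma,r),\qquad D_{E\setminus\{\alpha\}}(\sigma'')\ge\rho^{w_\alpha}D_E(\sigma).
$$
Put $\rho_1=\rho/\Lambda$. In the maximum defining $D(\sigma'',\rho_1)$, every set of weight at least $w(E)$ contributes at most $C\rho_1^{w(E)}D_E(\sigma)$. The set $E\setminus\{\alpha\}$ contributes at least $\Lambda\rho_1^{w(E)}D_E(\sigma)$. Thus $\operatorname{ind}(\sigma'',\rho_1)<w(E)$ when $\Lambda>C$. Apply (I1), with $t'=t$, to $\sigma''\subseteq\sigma'$.

*Step 2: sets of candidate values.* Let $\Gamma_\ell(t,M)$ be the set of $Z$ with the following property: for every $\mathcal S\subseteq\mathcal C$ with at most $(N+1)^\ell$ elements, some $(\mathcal S,M)$-feasible variation has $Y(t)=Z$. Let $\sigma_\ell(t)$ be the same set for $M=1$ and zero boundary values. It is compact, convex and symmetric. Both families decrease with $\ell$, and
$$
\Gamma_\ell(t,M)+M'\sigma_\ell(t)\subseteq\Gamma_\ell(t,M+M'). \tag{16}
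$$
Also, the difference of two points of $\Gamma_\ell(t,M)$ lies in $2M\sigma_\ell(t)$.

Let $\ell\ge1$, $Z\in\Gamma_\ell(t,M)$ and $t'\in[0,h]$. For each $\mathcal S$ with at most $(N+1)^{\ell-1}$ elements, consider the values at $t'$ of the $(\mathcal S,M)$-feasible variations with $Y(t)=Z$. Any $N+1$ of these convex sets intersect. Helly's theorem gives:

**(H)** There is an $(\emptyset,M)$-feasible variation with $Y(t)=Z$ and $Y(t')\in\Gamma_{\ell-1}(t',M)$.

Applying (H) with zero boundary values, followed by (13) and (I1), we obtain
$$
\operatorname{ind}(\sigma_{\ell-1}(t'),r/\Lambda)\le\operatorname{ind}(\sigma_\ell(t),r)\qquad\text{if }|t-t'|\le r/\Lambda. \tag{17}
$$

*Step 3: the induction.* We prove the following statement for every integer $j\ge-1$.

**(P$_j$)** There are constants $\ell\ge1$, $C$ and $\theta\in(0,1]$ with the following property. If $\operatorname{ind}(\sigma_\ell(t_0),r)\le j$ and $Z_0\in\Gamma_\ell(t_0,M)$, then some $(\mathcal S,CM)$-feasible variation has $Y(t_0)=Z_0$, where $\mathcal S$ consists of all pairs in $\mathcal C$ with time in $[t_0,t_0+\theta r]$.

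For $j=w([1;N])$, the index condition always holds. Taking $t_0=0$, $Z_0=Y^-$ and $r=h/\theta$ then proves the proposition with $K=(N+1)^\ell$.

The statement (P$_{-1}$) is vacuous. Assume (P$_{j-1}$) with constants $\ell'$ and $\theta'$. Put $\ell=\ell'+3$, $r_1=r/\Lambda$ and $I=[t_0,t_0+\theta r]\cap[0,h]$. The constant $\theta\le1/\Lambda$ is chosen in Step 4.

For $t\in I$, the set $E(t)=E(\sigma_{\ell-1}(t),r_1)$ has weight at most $j$, by (17). Let $\rho(t)\in[0,r_1]$ be the least number with
$$
\sigma_{\ell-2}(t)\cap\mathbb R^{E(t)}\cap\mathcal B(r_1)\subseteq\mathcal B(\rho(t)). \tag{18}
$$
Let $\lambda_0>0$ be smaller than every gap between distinct times in $\mathcal C$. Define
$$
\lambda(t)=\max\Big\{\lambda_0,\ \sup_{t'\in I}\Big(\frac{\rho(t')}{2\Lambda^3}-|t-t'|\Big)\Big\}.
$$
This function is $1$-Lipschitz, and $\rho(t)\le2\Lambda^3\lambda(t)$.

We claim that, for $t\in I$, each $Z\in\Gamma_{\ell-1}(t,2M)$ has a *local solution*. By this we mean a variation with $Y(t)=Z$ that is feasible, with bound $CM$, for all pairs with time in $[t,t+\theta'\lambda(t)]$.

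If $\lambda(t)=\lambda_0$, this interval contains at most one time of $\mathcal C$. Property (H) then suffices, because a point of $\Gamma_0$ satisfies every constraint at its own time.

Otherwise there is $t'\in I$ with
$$
\rho_2:=\Lambda^3\max(\lambda(t),|t-t'|)<\rho(t').
$$
By (I2), $\operatorname{ind}(\sigma_{\ell-2}(t'),\rho_2/\Lambda^2)\le j-1$. By (17) and monotonicity, $\operatorname{ind}(\sigma_{\ell-3}(t),\lambda(t))\le j-1$. So (P$_{j-1}$) provides the local solution.

*Step 4: compatible values.* Put $\Delta_i=\theta'\lambda(t_i)/4$ and $t_{i+1}=t_i+\Delta_i$. Let $t_q$ be the last of these points in $I$. The ratio $\Delta_{i+1}/\Delta_i$ lies in $[3/4,5/4]$. We construct $Z_i\in\Gamma_{\ell-1}(t_i,2M)$, for $i\le q$, with
$$
Z_{i+1}-\Phi(t_{i+1},t_i)Z_i\in C_1M\,\mathcal B(\Delta_i),\qquad C_1=2A_0+4(10\Lambda^3/\theta')^k. \tag{19}
$$

Suppose that $Z_0,\dots,Z_i$ have been chosen. Applying (H) and (13) to $Z_i$ and to $Z_0$ gives
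$$
Z'\in\Gamma_{\ell-2}(t_{i+1},2M),\qquad Z'-\Phi(t_{i+1},t_i)Z_i\in2A_0M\,\mathcal B(\Delta_i),
$$
$$
Z''\in\Gamma_{\ell-1}(t_{i+1},M),\qquad Z''-\Phi(t_{i+1},t_0)Z_0\in A_0M\,\mathcal B(t_{i+1}-t_0).
$$
Transport the earlier increments (19) to time $t_{i+1}$ and add them. Since $\mathcal B(\Delta)\subseteq(\Delta/r_1)\mathcal B(r_1)$ and $t_{i+1}-t_0\le\theta\Lambda r_1$,
$$
Z'-Z''\in A_0(C_1+3)\theta\Lambda M\,\mathcal B(r_1).
$$

Choose $\theta$ so that $A_0(C_1+3)\theta\Lambda\le N^{-2}$. By (15), we can write $Z'-Z''=a+e$ with
$$
a\in M\sigma_{\ell-1}(t_{i+1}),\qquad e\in M\big(\mathbb R^{E(t_{i+1})}\cap\mathcal B(r_1)\big).
$$
Set $Z_{i+1}=Z''+a$. By (16), it belongs to $\Gamma_{\ell-1}(t_{i+1},2M)$. Moreover, $e=Z'-Z_{i+1}\in4M\sigma_{\ell-2}(t_{i+1})$, so (18) gives $e\in4M\mathcal B(\rho(t_{i+1}))$. Since $\rho(t_{i+1})\le10\Lambda^3\Delta_i/\theta'$, this proves (19).

*Step 5: patching.* Let $Y_i$ be a local solution for $Z_i$. It satisfies the constraints on $[t_i,t_i+4\Delta_i]$, and this interval contains $[t_i,t_{i+2}]$ when $i<q$. If $q\le1$, then $Y_0$ proves (P$_j$).

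Otherwise use $Y_0$ before $t_1$ and $Y_{q-1}$ after $t_q$. On $[t_i,t_{i+1}]$, for $1\le i<q$, we pass from $Y_{i-1}$ to $Y_i$ as follows. By (13) and (19), the difference $Y_i-Y_{i-1}$ lies in $CM\mathcal B(\Delta_i)$ on this interval. Denote its components by $\bar\xi,\bar\zeta,\bar\eta$. Let $\phi$ be a smooth step from $0$ to $1$, constant near the endpoints, with $|\phi^{(l)}|\le C\Delta_i^{-l}$ for $l\le k$. Put
$$
\xi=\xi_{i-1}+\phi\bar\xi,\qquad\eta=\eta_{i-1}+\phi\bar\eta,
$$
$$
\zeta=\zeta_{i-1}+\phi\bar\zeta+\sum_{l=1}^{k-1}\binom{k-1}{l}\phi^{(l)}\bar\xi^{(k-1-l)}.
$$
Leibniz's rule gives $\xi^{(k-1)}=\zeta-\eta u$.

We have $\|\bar\xi^{(l)}\|\le CM\Delta_i^{k-l}$ for $l\le k-1$, and $\|\bar\zeta\|,|\bar\eta|\le CM\Delta_i$. Hence $\zeta'$ and $\eta'$ are bounded by $CM$. Each value $\xi(t)$ is a convex combination of two values that satisfy the constraints at $t$. The boundary values and the value at $t_0$ are unchanged. This proves (P$_j$). ∎

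### Proof of Lemma 5

Let $q=\lceil C/\beta\rceil$, so that we may assume $h\le1/q$. Use grids of mesh $1/q$ for states in $[-2,2]^{dk}$ and for controls. For a grid state $\bar s$, let $\mathcal V(\bar s)$ be the set of grid controls $u$ with
$$
\operatorname{dist}((\bar s,u),\mathcal A)\le a+C_1/q.
$$
Put
$$
G_i=\int_{(i-1)/q}^{i/q}e^{(1-\theta)A}B\,d\theta,\qquad\mathcal W(\bar s)=\sum_{i=1}^qG_i\mathcal V(\bar s).
$$
All partial sums are bounded and lie on a lattice of mesh $1/(k!\,q^{k+1})$. Dynamic programming therefore computes $\mathcal W(\bar s)$, with a representation of each of its points, in polynomial time.

Let $\mathcal M$ consist of the points $(s,w)\in\mathcal Z$ such that $\operatorname{dist}(\pi s,O)\ge c$ and $\operatorname{dist}(w,\mathcal W(\bar s))\le C_2/q$ for some grid state with $\|s-\bar s\|_\infty\le1/q$.

Consider a curve realizing a point $(s,w)$ of $\mathcal R_h(a,c)$. Its state stays within $Ch$ of $s$. If $C_1$ is large, its control, rounded to the grid, takes values in $\mathcal V(\bar s)$. Averaging over the $q$ subintervals shows that $w$ is within $O(1/q)$ of $\sum_iG_i\operatorname{conv}\mathcal V(\bar s)$.

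By the Shapley–Folkman lemma [21], a point in a sum of convex hulls in $\mathbb R^{dk}$ has a representation in which all but $dk$ summands come from the original sets. Each set $G_i\mathcal V(\bar s)$ has diameter $O(1/q)$. Hence $(s,w)\in\mathcal M$ if $C_2$ is large.

Conversely, let $(s,w)\in\mathcal M$, and choose $u_i\in\mathcal V(\bar s)$ with $\|w-\sum_iG_iu_i\|\le C_2/q$. On the $i$th subinterval, use the control
$$
u_i+Q(t/h)\Big(w-\sum_lG_lu_l\Big).
$$
The resulting piecewise polynomial curve has end data $(s,w)$, violation at most $a+O(1/q)$, and clearance at least $c-Ch$. This gives (12). ∎
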